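\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\bar F}

\title{On Goodhart's law for arbitrary heavy tails,\\ with an application to early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\it Goodhart's law} warns that a measure loses its value once it is optimized. El-Mhamdi and Hoang formalized it by selecting the top values of a measure $M=G+\xi$, the sum of a goal and an independent discrepancy. They proved a {\it strong} form of the law, in which $M$ and $G$ become negatively correlated, for a Pareto discrepancy and a uniform or Pareto goal.

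We prove that, for {\it every} heavy-tailed discrepancy and {\it every} light-tailed goal of finite variances, the correlation is negative at arbitrarily high thresholds, and the gain from selection has lower limit zero. This property characterizes heavy tails. For heavier goals we locate the boundary of the phenomenon. Under a smoothness condition, we also obtain one formula for the correlation that covers power law, log-normal and Weibull discrepancies.

Finally, we settle two questions from the original paper on uniform goals. Log-normal discrepancies produce no double descent. At noise-to-signal ratio $\varepsilon$, the largest selected fraction at which the correlation can be negative is asymptotic to $(3\varepsilon^2/16)^{1/3}$, which is much larger than $\varepsilon$.
\end{abstract}

\section{Introduction}

A statistic that tracks what we care about may stop doing so when decisions start to depend on it. This observation, due to Goodhart \cite{goodhart}, applies to exam scores and citation counts, and to the learned reward functions on which language models are trained. In each case one would like to know which errors of measurement are tolerable, and which ones turn optimization against its purpose.

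El-Mhamdi and Hoang \cite{EH} proposed that the answer lies in the tail of the error. They write the measure as $M=G+\xi$, keep the candidates with the highest $M$, and compute the correlation between $M$ and the goal $G$ among them. It vanishes in their exponential and normal examples, which they call a {\it weak} Goodhart's law. It becomes negative in their two Pareto examples, which they call a {\it strong} Goodhart's law. Each proof integrates an explicit pair of densities. It is therefore unclear whether the strong law is a feature of power laws or of heavy tails as such.

In this paper, we show that it is a feature of heavy tails as such. A discrepancy causes the strong law for all light-tailed goals if and only if it has no finite exponential moment of positive order. We need no density, no regular variation and no subexponentiality. The proof rests on an identity: a weighted integral of the conditional covariances over thresholds is the increment of a positive potential. A heavy tail forces this potential back toward zero, so the covariances cannot all be nonnegative.

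We then determine how heavy the goal may be, and how negative the correlation is. Roughly, a goal with one more finite moment than the discrepancy obeys the strong law. With two more moments and a smooth discrepancy, the correlation depends asymptotically on the goal only through its variance.

\subsection*{Related works}

{\bf Goodhart's law.} The model and the weak/strong terminology come from \cite{EH}. So does the idea of explaining negative correlation by the growth of the mean excess of $\xi$, which we use in Theorem~\ref{th:rate}. Kwa, Thomas and Garriga-Alonso \cite[Theorem 5]{KTG} proved that $\E[G\mid M\ge m]\to\E[G]$ when $\xi$ is subexponential and $t^p\,\PP[G>t]=o(\PP[\xi>t])$ for some $p>1$. That result does not concern the correlation, and Theorem~\ref{th:goal}(c) replaces its condition on $G$ by a necessary and sufficient one. Majka and El-Mhamdi \cite{ME} allow dependence. They treat Gaussian pairs, regularly varying goals with light-tailed discrepancies, and one exponential--Pareto coupling. Maier, Maier and David \cite{MMD} draw consequences of \cite{EH,ME} for AI safety, and note that these results are proved for specific families.

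{\bf Risk sharing.} Denuit, Ortega-Jim\'enez and Robert \cite{DOR} study $\E[G\mid M=m]$ when both summands have regularly varying densities. They show that it can fail to be increasing, depending on the gap between the two tail indices. Theorem~\ref{th:goal} can be seen as a counterpart of this phenomenon without regularity assumptions.

{\bf Convolution tails.} The idea of bounding a lower limit by averaging against a submultiplicative weight goes back to Rudin \cite{rudin}. Foss and Korshunov \cite{FK} extended it to all heavy-tailed laws, and our Lemma~\ref{lem:main} adapts it to the potential mentioned above. For nonnegative variables, the loss of the gain under the condition $r_1\to0$ of Theorem~\ref{th:goal} can also be deduced from \cite[Theorem 9]{FK}, by size-biasing the goal. We use standard facts on regular variation from \cite{BGT} and on subexponential laws from \cite{FKZ}.

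\subsection*{Structure of the paper}

Section~\ref{sec:model} sets up the model and summarizes the findings. Section~\ref{sec:results} states and discusses the theorems, one pair of tail classes at a time. Section~\ref{sec:stopping} turns to early stopping. Section~\ref{sec:remarks} lists what remains open, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Model}
\label{sec:model}

The goal $G$ and the discrepancy $\xi$ are independent real random variables with finite variances, and the measure is $M=G+\xi$. We write $\mu=\E[G]$ and $\sigma^2=\Var(G)$, and always assume $\sigma>0$. The noise-to-signal ratio is $\varepsilon=\sqrt{\Var(\xi)}/\sigma$, and $\F(x)=\PP[\xi>x]$. We use the notation $x_\pm=\max(\pm x,0)$ and $\E[X;A]=\E[X\mathbf 1_A]$.

A variable $X$ is {\it light-tailed} if $\E[e^{\lambda X}]<\infty$ for some $\lambda>0$, and {\it heavy-tailed} otherwise. The discrepancy is {\it subexponential} if $\F>0$, $\F(x-g)\sim\F(x)$ for each fixed $g$, and $\PP[\xi+\xi'>x]\sim2\F(x)$ as $x\to\infty$, where $\xi'$ is an independent copy of $\xi$. Subexponential laws form a proper subclass of heavy-tailed laws.

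\subsection{Selecting on the measure}

Optimization keeps the candidates with $M>m$. They form a fraction $\alpha(m)=\PP[M>m]$ of the population. A subscript $m$ denotes conditioning on this event. We study the {\it correlation} and the {\it gain}
\[
\rho_m=\frac{\Cov_m(G,M)}{\sqrt{\Var_m(G)\Var_m(M)}},\qquad \Gamma(m)=\E_m[G]-\mu .
\]
We index by $m$ in order to allow atoms. For laws with densities, $\rho_m$ is the $\rho_\alpha$ of \cite{EH} at $\alpha=\alpha(m)$.

Independence implies $\Gamma\ge0$, so the worst possible outcome is to lose the whole gain. We say that the {\it strong Goodhart's law} holds if $M$ is unbounded above and both of the following occur:
\[
\rho_m<0\ \text{ for arbitrarily large } m,\qquad\qquad \liminf_{m\to\infty}\Gamma(m)=0 .
\]
(In \cite{ME} the term means that $\E_m[G]$ tends to the minimum of $G$, which requires dependence.)

\subsection{Key findings}

For a light-tailed goal, any heavy tail of $\xi$ produces the strong law. For a general goal, the outcome is governed by the two ratios
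\[
r_k(t)=\frac{\E[G^k;G>t]}{\PP[\xi>t]},\qquad k=1,2 .
\]
If $\xi$ is heavy-tailed and $r_1$ has a limit in $[0,\infty]$, the strong law holds exactly when this limit is zero. If the tail of $\xi$ is smooth and $r_2\to0$, the correlation is negative at all large thresholds, and is equivalent to an explicit multiple of $-\sigma/m$.

\section{Formal results}
\label{sec:results}

\subsection{Light-tailed goal, arbitrary discrepancy}

Our main theorem identifies the discrepancies that cause the strong law.

\begin{theorem}
\label{th:main}
For any discrepancy $\xi$, the following are equivalent.
\begin{itemize}
\item[(a)] $\xi$ is heavy-tailed.
\item[(b)] The strong Goodhart's law holds for every light-tailed goal.
\item[(c)] $\liminf_{m\to\infty}\rho_m\le0$ for every exponentially distributed goal.
\end{itemize}
In this case, for every light-tailed goal and every $\zeta>0$, the set $\{m\ge0:\Gamma(m)<\zeta\}$ has upper density one. If instead $\xi$ is light-tailed, every exponential goal of small enough rate satisfies $\lim\rho_m>0$ and $\Gamma(m)\to\infty$.
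\end{theorem}

\begin{proof}[Sketch of proof]
The potential $\Psi(m)=\E[(G-\mu)(M-m)_+]/\E[(M-m)_+]$ is positive, and its derivative has the sign of $\rho_m$. It is also an average of the gains at thresholds above $m$. Both parts of the strong law thus follow from $\liminf\Psi=0$. To prove this, we average over thresholds, with weights chosen so that a bounded shift of $\xi$ barely changes the average. The full proof is in Appendix~\ref{app:heavy}.
\end{proof}

Here the upper density of a set $S$ is $\limsup_{x\to\infty}|S\cap[0,x]|/x$. Note that the size of the discrepancy plays no role: multiplying a heavy-tailed $\xi$ by a small positive constant does not remove the strong law.

In this generality, one cannot ask for $\rho_m<0$ at all large thresholds. Let $\xi$ be integer-valued and unbounded above, and let $G$ be uniform on $[0,1/2]$. At half-integer $m$, selection depends only on $\xi$, so $\Cov_m(G,M)=\sigma^2$ and $\Gamma(m)=0$. With a geometric $\xi$, this example also shows that one particular goal can lose its gain under a light-tailed discrepancy.

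\subsection{Arbitrary goal, heavy-tailed discrepancy}

We now allow the goal to be heavy-tailed too.

\begin{theorem}
\label{th:goal}
Let $\xi$ be heavy-tailed.
\begin{itemize}
\item[(a)] We have $\liminf\Gamma\le\limsup r_1$. The strong Goodhart's law holds if $r_1\to0$. It also holds if $\E[G_+^{p+1}]<\infty=\E[\xi_+^p]$ for some $p>2$.
\item[(b)] If $\liminf r_1>0$, then $\liminf\Gamma>0$. If $r_1\to\infty$, then $\Gamma\to\infty$.
\item[(c)] If $\xi$ is subexponential, then $\Gamma\to0$ if and only if $r_1\to0$.
\end{itemize}
In particular, when $r_1$ has a limit in $[0,\infty]$, the strong law holds if and only if the limit is $0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:heavy}.
\end{proof}

The proofs of (b) and (c) use no moment assumption other than $\E|G|<\infty$. The hypothesis of \cite[Theorem 5]{KTG} gives $r_1(t)=o(t^{1-p})$ with $p>1$, so (c) contains that theorem.

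\subsection{Light-tailed goal, exponential-type discrepancy}

The weak law also has a form that needs no regularity.

\begin{theorem}
\label{th:weak}
Suppose that $\lambda=\sup\{t\ge0:\E[e^{t\xi}]<\infty\}$ lies in $(0,\infty)$, and that $\E[e^{\lambda'G}]<\infty$ for some $\lambda'>\lambda$. Then
\[
\liminf_{m\to\infty}\E_m[G]\ \le\ \mu_\lambda:=\frac{\E[Ge^{\lambda G}]}{\E[e^{\lambda G}]}\ \le\ \limsup_{m\to\infty}\E_m[G].
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

Since $\mu<\mu_\lambda<\operatorname{ess\,sup}G$, the expected goal converges neither to its initial value nor to its best value. Its only possible limit is $\mu_\lambda$. For a uniform goal, this is the height of the plateau in \cite[Theorem 1]{EH}.

\subsection{Arbitrary goal, smooth heavy-tailed discrepancy}

Suppose $\F>0$, and let $a(x)=\E[\xi-x\mid\xi>x]$ be the mean excess. We call $\xi$ {\it smoothly heavy-tailed} if $a$ is continuously differentiable for large $x$ and, as $x\to\infty$,
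\begin{equation}
\label{eq:smooth}
\frac{x\,a'(x)}{a(x)}\to\theta>0,\qquad a'(x)\to c\in[0,1).
\end{equation}

\begin{theorem}
\label{th:rate}
If $\xi$ is smoothly heavy-tailed and $r_2\to0$, then $\alpha(m)\sim\F(m)$,
\[
\rho_m\sim-\,\theta\sqrt{\frac{1-c}{1+c}}\;\frac{\sigma}{m},
\qquad\text{and}\qquad
\Gamma(m)\sim\frac{(1+c)\,\sigma^2}{a(m)} .
\]
The condition $r_2\to0$ holds for every light-tailed goal.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rate}, which also verifies the examples below.
\end{proof}

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Discrepancy & $\lim m\rho_m/\sigma$ & equivalent of $\Gamma(m)/\sigma^2$\\ \hline
Power law of decay $\beta>3$ & $-\sqrt{(\beta-3)/(\beta-1)}$ & $(\beta-1)/m$\\
Log-normal, $\ln\xi$ of law $\mathcal N(0,\eta^2)$ & $-1$ & $(\ln m)/(\eta^2m)$\\
Weibull, $\F(x)=e^{-x^k}$ with $0<k<1$ & $-(1-k)$ & $k\,m^{k-1}$
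\end{tabular}
\end{center}

Here a {\it power law of decay $\beta$} is any law that has, for large $x$, a continuous density that is regularly varying with index $-\beta$. For a Pareto discrepancy, the first row gives the order $-\alpha^{1/(\beta-1)}$ found in \cite[Theorem 3]{EH} for a uniform goal. The other rows show that, as a function of the threshold, the correlation has the same order $-1/m$ for much lighter tails.

\subsection{Power law goal, power law discrepancy}

When both tails are regularly varying, we can dispense with the condition $r_2\to0$.

\begin{theorem}
\label{th:power}
Let $3<\beta<\gamma$. Suppose that $\xi$ is a power law of decay $\beta$, and that $\PP[G>t]$ is regularly varying with index $1-\gamma$. Then
\[
\rho_m=-\sqrt{\frac{\beta-3}{\beta-1}}\cdot
\frac{\sigma^2+\frac{\gamma-\beta-1}{\gamma-2}\,r_2(m)+o\big(1+r_2(m)\big)}{m\sqrt{\sigma^2+r_2(m)}} .
\]
In particular, $\rho_m$ is eventually negative if $\gamma>\beta+1$, and eventually positive if $\gamma<\beta+1$.
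\end{theorem}

\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

The case $\gamma=\beta+2$ shows that the hypothesis $r_2\to0$ of Theorem~\ref{th:rate} cannot be weakened to $r_2=O(1)$.

The theorem also corrects \cite[Theorem 5]{EH}, which asserts a negative correlation throughout $0<\gamma-\beta<2$. The constant $C$ of that statement has the sign of $\gamma-\beta-1$, and its positivity is checked there only for $\gamma>\beta+1$. For $\beta<\gamma<\beta+1$, the discrepancy has the heavier tail, yet the correlation is eventually positive, and the gain tends to infinity by Theorem~\ref{th:goal}(b). For $\gamma>\beta+2$, we find the same sign and order as \cite{EH}, with a different constant.

\subsection{Uniform goal, log-normal discrepancy}

Numerical computations in \cite{EH} suggested that, for a log-normal discrepancy, the expected goal rises, falls, and then rises again. Proving this double descent is the first open question of that paper. It does not occur, for any value of the parameter.

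\begin{theorem}
\label{th:lognormal}
Let $G$ be uniform on $[0,1]$, and let $\ln\xi$ have law $\mathcal N(0,\eta^2)$ with $\eta>0$. There exist $0<m_1<m_2$ such that:
\begin{itemize}
\item[(a)] $\Gamma$ is strictly increasing on $[0,m_2]$, and strictly decreasing to $0$ on $[m_2,\infty)$;
\item[(b)] $\rho_m>0$ for $m<m_1$, and $\rho_m<0$ for $m>m_1$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lognormal}.
\end{proof}

The second rise is thus a numerical artifact, a possibility that \cite{EH} itself raises. Since $m_1<m_2$, the correlation changes sign strictly before the goal starts to suffer.

\section{Why early stopping may have to come earlier}
\label{sec:stopping}

For a uniform goal and a Pareto discrepancy, \cite[Theorem 4]{EH} finds correlations approaching $-1/2$ when the selected fraction is of order $\varepsilon$. The authors suggest stopping near that fraction, and ask whether this advice is robust. We determine the extreme values of both quantities over all discrepancies. Let $\alpha^*(\varepsilon)$ be the supremum of $\alpha(m)$ over all discrepancies with noise-to-signal ratio $\varepsilon$ and all thresholds with $\rho_m<0$.

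\begin{theorem}
\label{th:extremal}
Let $G$ be uniform on $[0,1]$.
\begin{itemize}
\item[(a)] For each $\varepsilon>0$, the infimum of $\rho_m$ over all thresholds and all discrepancies with noise-to-signal ratio $\varepsilon$ equals $-\sqrt3/2$.
\item[(b)] We have $\alpha^*(\varepsilon)\le\varepsilon^{2/3}$ for all $\varepsilon>0$, and $\alpha^*(\varepsilon)\sim(3\varepsilon^2/16)^{1/3}$ as $\varepsilon\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:extremal}.
\end{proof}

The initial correlation of $M$ and $G$ is $(1+\varepsilon^2)^{-1/2}$. A designer who knows only this number about the discrepancy, and wants to rule out a negative correlation, must keep a fraction of order $\varepsilon^{2/3}$. Keeping a fraction of order $\varepsilon$ is not enough.

\section{Remarks and future works}
\label{sec:remarks}

{\bf Oscillating tails.} Theorem~\ref{th:goal} does not decide every pair with $0=\liminf r_1<\limsup r_1$. Theorem~\ref{th:main} and the moment condition settle some of them, but we have no criterion for all.

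{\bf The critical gap.} When $\gamma=\beta+1$, the leading term of Theorem~\ref{th:power} vanishes, and our formula leaves the sign of the correlation undetermined.

{\bf Dependence.} All our results assume independence. The examples of \cite{EH,ME} show that dependence can make the gain negative. It would be useful to know which weak forms of dependence preserve Theorem~\ref{th:main}.

{\bf Other goals.} Theorems~\ref{th:lognormal} and~\ref{th:extremal} concern the uniform goal. Their analogues for log-concave goals are a natural next step.

\section{Conclusion}
\label{sec:conclusion}

The link between the strong Goodhart's law and heavy tails is an equivalence. Every heavy-tailed discrepancy, however small or irregular, reverses the correlation and erases the gain at arbitrarily high thresholds, for every light-tailed goal. No light-tailed discrepancy has this property. Ruling out power law errors is therefore not enough to make a measure safe to optimize.

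\begin{thebibliography}{99}
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. {\it Regular Variation}. Cambridge University Press, 1987.
\bibitem{DOR} M. Denuit, P. Ortega-Jim\'enez and C.-Y. Robert. Conditional expectations given the sum of independent random variables with regularly varying densities. {\it ASTIN Bulletin}, 55:449--485, 2025.
\bibitem{EH} E.-M. El-Mhamdi and L.-N. Hoang. On Goodhart's law, with an application to value alignment. arXiv:2410.09638, 2024.
\bibitem{FK} S. Foss and D. Korshunov. Lower limits and equivalences for convolution tails. {\it Annals of Probability}, 35:366--383, 2007.
\bibitem{FKZ} S. Foss, D. Korshunov and S. Zachary. {\it An Introduction to Heavy-Tailed and Subexponential Distributions}. Springer, second edition, 2013.
\bibitem{goodhart} C. Goodhart. Problems of monetary management: the U.K. experience. {\it Papers in Monetary Economics}, Reserve Bank of Australia, 1975.
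\bibitem{KTG} T. Kwa, D. Thomas and A. Garriga-Alonso. Catastrophic Goodhart: regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. {\it NeurIPS}, 2024. arXiv:2407.14503.
\bibitem{MMD} A. Maier, A. Maier and T. David. Take Goodhart seriously: principled limit on general-purpose AI optimization. arXiv:2510.02840, 2025.
\bibitem{ME} A. Majka and E.-M. El-Mhamdi. The strong, weak and benign Goodhart's law. An independence-free and paradigm-agnostic formalisation. arXiv:2505.23445, 2025.
\bibitem{rudin} W. Rudin. Limits of ratios of tails of measures. {\it Annals of Probability}, 1:982--994, 1973.
\end{thebibliography}

\appendix

\section{General facts}
\label{app:general}

In this section $\xi$ is unbounded above. Define
\[
\pi(x)=\E[(\xi-x)_+]=\int_x^\infty\F,\qquad
\Pi(m)=\E[\pi(m-G)]=\int_m^\infty\alpha,\qquad
w_m(g)=\frac{\F(m-g)}{\F(m)} .
\]
By independence, for integrable $h(G)$,
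\begin{equation}
\label{eq:tilt}
\E_m[h(G)]=\frac{\E[h(G)w_m(G)]}{\E[w_m(G)]},
\qquad\text{and so}\qquad
\Gamma(m)=\frac{\E[(G-\mu)(w_m(G)-1)]}{\E[w_m(G)]}.
\end{equation}
Since $w_m$ is nondecreasing, Chebyshev's association inequality gives
\begin{equation}
\label{eq:cheb}
\E_m[h(G)]\ge\E[h(G)]\quad\text{for nondecreasing }h .
\end{equation}
In particular $\Gamma\ge0$. We introduce the potential
\begin{equation}
\label{eq:psi}
\Psi(m)=\frac{\E[(G-\mu)\pi(m-G)]}{\Pi(m)}=\frac1{\Pi(m)}\int_m^\infty\Gamma(t)\alpha(t)\,dt .
\end{equation}
The two expressions agree because both numerators equal $\E[(G-\mu)(M-m)_+]$.

\begin{lemma}
\label{lem:potential}
We have $\Psi>0$ and $\liminf\Gamma\le\liminf\Psi$. Moreover, for $m<m'$,
\begin{equation}
\label{eq:identity}
\Psi(m')-\Psi(m)=\int_m^{m'}\frac{\Cov_t(G,M)}{(\E_t[M-t])^2}\,dt .
\end{equation}
Consequently, if $\liminf_{m\to\infty}\Psi(m)=0$, the strong Goodhart's law holds.
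\end{lemma}

\begin{proof}
The function $g\mapsto\pi(m-g)$ is strictly increasing and $G$ is not constant, so $\Psi>0$. By \eqref{eq:psi}, $\Psi(m)\ge\inf_{t\ge m}\Gamma(t)$. Also by \eqref{eq:psi}, $\Psi$ is locally absolutely continuous, with $\Psi'=(\Psi-\Gamma)\alpha/\Pi$ almost everywhere. On the other hand, $\E_t[M-t]=\Pi(t)/\alpha(t)$ and
\begin{equation}
\label{eq:cov}
\Cov_t(G,M)=\E_t[(G-\mu)(M-t)]-\Gamma(t)\,\E_t[M-t]=\big(\Psi(t)-\Gamma(t)\big)\frac{\Pi(t)}{\alpha(t)} .
\end{equation}
This proves \eqref{eq:identity}. If $\liminf\Psi=0$, then for every $m$ there is $m'>m$ with $\Psi(m')<\Psi(m)$. Hence $\rho_t<0$ on a subset of $[m,m']$ of positive measure.
\end{proof}

We use the following standard fact \cite[Chapter 3]{FKZ}. If $\xi$ is subexponential, $X$ is independent of $\xi$, and $\PP[X>t]=o(\F(t))$, then $\PP[X+\xi>t]\sim\F(t)$.

\begin{lemma}
\label{lem:subexp}
If $\xi$ is subexponential, $k\in\{1,2\}$ and $r_k\to0$, then $\E[(1+|G|^k)\,|w_m(G)-1|]\to0$.
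\end{lemma}

\begin{proof}
Let the law of $X$ be that of $G$, reweighted proportionally to $1+|g|^k$. Then $\PP[X>t]=o(\F(t))$, and the fact above reads $\E[(1+|G|^k)w_m(G)]\to\E[1+|G|^k]$. Since $w_m\to1$ pointwise, Scheff\'e's lemma concludes.
\end{proof}

\section{Heavy-tailed discrepancy}
\label{app:heavy}

\subsection{Useful lemmas}

For $t\ge0$, put $N(t)=\E[G(G-t)_+]=\int_t^\infty\E[G;G>u]\,du$.

\begin{lemma}
\label{lem:main}
Let $\phi:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $\phi(x+y)\le\phi(x)\phi(y)$. Let $\kappa\ge0$. Suppose that
\[
\int_0^\infty\phi(\delta t)\pi(t)\,dt=\infty\ \text{ for all }\delta>0,
\qquad
J:=\int_0^\infty\phi(t)\big(N(t)-\kappa\pi(t)\big)_+dt<\infty .
\]
Then $\liminf_{m\to\infty}\Psi(m)\le\kappa$.
\end{lemma}

\begin{proof}
Put $b=\phi(1)$. For $\delta\in(0,1]$, choose $T=T(\delta)$ such that the weight
\[
v(t)=\delta\,\phi(\delta t)\ \text{ on }[0,T],\qquad v(t)=0\ \text{ elsewhere},
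\]
satisfies $\int v\pi=1$. Define
\[
V(x)=\int_{-\infty}^xv,\qquad W(x)=\int_{-\infty}^xV=\int v(t)(x-t)_+\,dt,\qquad A(g)=\int v(t)\pi(t-g)\,dt .
\]
These functions depend on $\delta$, and are nonnegative and nondecreasing. Also $A(g)=\E[W(\xi+g)]$ and $A(0)=1$.

{\it Step 1: $A(g)\to1$ for each $g$, as $\delta\to0$.} For $x\le1/\delta$ we have $V(x)\le b\delta x_+$. For $t\ge1/\delta$ we have $v(t)\le b\,v(t-1/\delta)$. Hence, for $x>1/\delta$, we have $V(x)\le b+bV(x-1/\delta)\le b+b\delta W(x)$. In both cases
\begin{equation}
\label{eq:V}
V(x)\le b\min(1,\delta x_+)+b\delta W(x).
\end{equation}
For $|g|\le K$, it follows that $0\le A'(g)=\E[V(\xi+g)]\le b\delta\,(\pi(-K)+A(g))$. So $\ln(\pi(-K)+A)$ is $b\delta$-Lipschitz on $[-K,K]$, which proves the claim.

{\it Step 2: a bound for all $g\ge0$.} Split the integral defining $A(g)$ at $t=g$. For $t\le g$, we have $\pi(t-g)\le\pi(0)+g-t$, so this part is at most $\pi(0)V(g)+W(g)$.

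The part $t>g$ vanishes if $g\ge T$. If $g<T$, it is at most $\phi(\delta g)$, because $v(t)\le\phi(\delta g)v(t-g)$ and $\int v\pi=1$. In that case we also have $\phi(\delta g)\le b+bV(g)$. This is clear if $g\le1/\delta$, and otherwise follows from $v\ge\delta\phi(\delta g)/b$ on $[g-1/\delta,g]$. Using \eqref{eq:V}, we get
\begin{equation}
\label{eq:A}
A(g)\le C+(1+C\delta)W(g),\qquad\text{where } C=b\,(1+b+\pi(0)).
\end{equation}
Moreover, $W=0$ on $(-\infty,0]$, and $v\le\delta\phi$ on $[0,\infty)$. Thus
\begin{equation}
\label{eq:GW}
\E[G_+W(G)]=\int_0^\infty vN\le\kappa+\delta J .
\end{equation}

{\it Step 3: averaging the potential.} Fix $K>|\mu|$. On $\{G\le K\}$, we have $A(G)\le A(K)$. By Step 1 and dominated convergence,
\[
\E[(G-\mu)A(G);G\le K]\to\E[G-\mu;G\le K]\le0 .
\]
On $\{G>K\}$, we have $0<G-\mu\le(1+|\mu|/K)G$. So \eqref{eq:A} and \eqref{eq:GW} give
\[
\limsup_{\delta\to0}\E[(G-\mu)A(G)]\le(1+|\mu|/K)\big(C\,\E[G;G>K]+\kappa\big).
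\]
The right side tends to $\kappa$ as $K\to\infty$. By Fubini's theorem, $\E[(G-\mu)A(G)]=\int v\Pi\Psi$ and $\E[A(G)]=\int v\Pi$. Applying Fatou's lemma to the latter, we obtain
\[
\limsup_{\delta\to0}\int v\,\Pi\,\Psi\le\kappa,\qquad \liminf_{\delta\to0}\int v\,\Pi\ge1 .
\]
Now fix $m>0$. Then $\int_0^mv\Pi\to0$ as $\delta\to0$. Since $\Psi>0$, we also have $\int v\Pi\Psi\ge(\inf_{t\ge m}\Psi(t))\int_m^\infty v\Pi$. Therefore $\inf_{t\ge m}\Psi(t)\le\kappa$ for every $m>0$.
\end{proof}

The next lemma goes in the opposite direction.

\begin{lemma}
\label{lem:lower}
Let $\xi$ be unbounded above, $B>0$, $L\ge0$ and $K=2(B+\E[G_+])$. If $m>K+2L$ and $\Gamma(m)\le B$, then
\[
\Gamma(m)+\E[(G-L)_+]\ \ge\ \tfrac14\,\F(K)\,r_1(m-K).
\]
\end{lemma}

\begin{proof}
For any real $y$, applying \eqref{eq:cheb} to $\min(G,y)$ gives $\E_m[(G-y)_+]\le\Gamma(m)+\E[(G-y)_+]$. With $y=0$, Markov's inequality yields $\PP_m[G\le K]\ge1/2$. Hence $\alpha(m)\le2\F(m-K)$.

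On the event $\{G>m-K,\ \xi>K\}$, we have $M>m$ and $G-L\ge G/2$. Thus
\[
\E_m[(G-L)_+]\ge\frac{\F(K)\,\E[G;G>m-K]}{4\F(m-K)} .
\]
Taking $y=L$ concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

{\it (a) implies (b).} For every $\delta>0$, the heavy tail of $\xi$ gives
\begin{equation}
\label{eq:heavy}
\int_0^\infty e^{\delta t}\pi(t)\,dt=\delta^{-2}\,\E[e^{\delta\xi_+}-1-\delta\xi_+]=\infty .
\end{equation}
Choose $\lambda>0$ with $\E[e^{2\lambda G}]<\infty$. Then $\int_0^\infty e^{\lambda t}N(t)\,dt\le\lambda^{-2}\E[G_+e^{\lambda G}]<\infty$. Apply Lemma~\ref{lem:main} with $\phi(x)=e^{\lambda x}$ and $\kappa=0$, and then Lemma~\ref{lem:potential}.

Clearly (b) implies (c). That (c) implies (a) follows from the last assertion of the theorem, which we prove next.

{\it Light-tailed $\xi$.} Let $G$ be exponential with a rate $\lambda$ such that $\E[e^{2\lambda\xi}]<\infty$. Under $\PP_m$, the law of $\xi$ is its original law, reweighted proportionally to $\min(e^{\lambda\xi},e^{\lambda m})$. By dominated convergence, $\E_m[\xi]$ has a finite limit, $\Var_m(\xi)$ has a finite limit $s^2$, and $\E_m[(\xi-m)_+^2]\to0$. By memorylessness, under $\PP_m$,
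\[
M=m+Y+(\xi-m)_+,\qquad G=m+Y-\xi+(\xi-m)_+,
\]
where $Y$ is exponential with rate $\lambda$ and independent of $\xi$. Hence $\Gamma(m)=m+O(1)$ and $\rho_m\to(1+\lambda^2s^2)^{-1/2}>0$.

{\it Upper density.} Let $\xi$ be heavy-tailed and $R=-\ln\F$. There are $x_n\to\infty$ with $R(2x_n)=o(x_n)$, since otherwise $\F$ would decay exponentially. Let $\nu_n$ be the restriction of the measure $dR$ to $(-\infty,2x_n]$. Its mass is $R(2x_n)$.

Fix $\delta>0$. By the Hardy--Littlewood maximal inequality, all $m\in[0,x_n]$ outside a set of measure at most $6R(2x_n)/\delta=o(x_n)$ satisfy $\nu_n([m-y,m+y])\le\delta y$ for every $y>0$. For such $m$, we have $|\ln w_m(g)|\le\delta|g|$ whenever $g\ge-x_n$. Also $0\le w_m(g)\le1$ for $g\le0$. Once $x_n\ge1/\delta$, it follows that
\[
|w_m(g)-1|\le e^{\delta g_+}-1+\delta g_-\qquad\text{for all real }g .
\]
If $G$ is light-tailed, \eqref{eq:tilt} and dominated convergence give $\Gamma(m)<\zeta$ at all these $m$, provided $\delta$ is small enough in terms of $\zeta$ and the law of $G$. \qed

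\subsection{Proof of Theorem~\ref{th:goal}}

(a) If $\limsup r_1<\kappa<\infty$, then $N(t)\le\kappa\pi(t)$ for large $t$. By \eqref{eq:heavy}, Lemma~\ref{lem:main} applies with $\phi(x)=e^x$. Hence $\liminf\Psi\le\limsup r_1$, and Lemma~\ref{lem:potential} gives the first two claims.

For the third, take $\phi(x)=(1+x)^{p-2}$ and $\kappa=0$. For fixed $\delta>0$, the integral $\int_0^x\phi(\delta t)(x-t)\,dt$ is of order $x^p$ as $x\to\infty$. By Fubini's theorem, the two hypotheses of Lemma~\ref{lem:main} thus amount to $\E[\xi_+^p]=\infty$ and $\E[G_+^{p+1}]<\infty$.

(b) Suppose $\Gamma(m_n)\to0$ with $m_n\to\infty$. Apply Lemma~\ref{lem:lower} with $B=1$, and let $n\to\infty$ and then $L\to\infty$. This gives $r_1(m_n-K)\to0$, which proves the first claim. If $\Gamma(m_n)$ is merely bounded, the lemma with $L=0$ shows that $r_1(m_n-K)$ is bounded for some $K$. This proves the second claim.

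(c) If $\Gamma\to0$, the argument for (b) applies to every sequence $m_n\to\infty$, with the same $K$. So $r_1\to0$. The converse follows from Lemma~\ref{lem:subexp} and \eqref{eq:tilt}. \qed

\section{Exponential-type discrepancy}
\label{app:weak}

\begin{proof}[Proof of Theorem~\ref{th:weak}]
For $0<\delta<\min(\lambda,\lambda'-\lambda)$ and $T>0$, let
\[
h_T(x)=\min\big(e^{(\lambda+\delta)x},\ e^{(\lambda-\delta)x+2\delta T}\big).
\]
Then $\E[h_T(\xi)]$ is finite, and tends to infinity with $T$. The slope of $\ln h_T$ lies in $[\lambda-\delta,\lambda+\delta]$, so
\[
e^{\lambda g-\delta|g|}\le\frac{\E[h_T(\xi+g)]}{\E[h_T(\xi)]}\le e^{\lambda g+\delta|g|}.
\]
It follows that $\E[h_T(M)]\to\infty$ as $T\to\infty$. By dominated convergence, it also follows that
\[
\frac{\E[G\,h_T(M)]}{\E[h_T(M)]}=\frac{\int h_T'(t)\alpha(t)\,\E_t[G]\,dt}{\int h_T'(t)\alpha(t)\,dt}
\]
tends to $\mu_\lambda$ as $\delta\to0$, uniformly in $T$.

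Now fix $\delta$ and $m$. The parts of the two integrals over $(-\infty,m]$ are finite and do not depend on $T\ge m$, while the denominator diverges as $T\to\infty$. So every limit point of the ratio as $T\to\infty$ lies between $\inf_{t\ge m}\E_t[G]$ and $\sup_{t\ge m}\E_t[G]$. Let $\delta\to0$, and then $m\to\infty$.
\end{proof}

\section{Smooth heavy-tailed discrepancy}
\label{app:rate}

\subsection{Preliminary facts}

Assume \eqref{eq:smooth}. Then $a$ is regularly varying with index $\theta$, is eventually increasing, and tends to infinity. Also $a(x)=O(x)$, so $\theta\le1$. Since $\pi'=-\pi/a$ almost everywhere and $\F=\pi/a$, the function $R=-\ln\F$ is continuously differentiable for large $x$. Its derivative is the hazard rate
\[
q=R'=\frac{1+a'}{a}.
\]
Thus $q\to0$ and $\liminf xq(x)>0$. Both $q$ and $a'(x)\sim\theta a(x)/x$ are regularly varying.

\begin{lemma}
\label{lem:smooth}
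The discrepancy is subexponential, and $\E[(\xi-x)^2\mid\xi>x]\sim2a(x)^2/(1-c)$.
\end{lemma}

\begin{proof}
Since $q\to0$, we have $w_m\to1$ pointwise. Next,
\[
\frac{(x/a)'}{R'}=\frac{1-xa'/a}{1+a'}\to\frac{1-\theta}{1+c},
\]
so l'H\^opital's rule gives $xq(x)/R(x)\to1-\theta$. With $k=1-\theta/2$, the function $R(x)/x^k$ is therefore decreasing on some $[x_0,\infty)$, on which $\F$ is continuous. For $x_0\le y\le m/2$ and $u=y/m$,
\[
R(m)-R(m-y)\le\big(1-(1-u)^k\big)R(m)\le uR(m)\le u^{1-k}R(y)\le\tau R(y),
\]
where $\tau=2^{k-1}<1$. Hence $w_m(y)\le\F(\max(y,x_0))^{-\tau}$ for all $y\le m/2$ and $m\ge2x_0$. This bound is integrable under the law of $\xi$, because $\int_0^1z^{-\tau}dz<\infty$. By dominated convergence,
\[
\frac{\PP[\xi+\xi'>m]}{\F(m)}=2\,\E[w_m(\xi);\xi\le m/2]+\F(m/2)\,w_m(m/2)\to2 .
\]

For the second claim, $(a\pi)'=-(1-a')\pi$. Also $a\pi\to0$, since $a(x)=O(x)$ and $x\pi(x)\le\E[\xi^2;\xi>x]$. Thus $\E[(\xi-x)_+^2]=2\int_x^\infty\pi\sim2a(x)\pi(x)/(1-c)$.
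\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}

Since $q\to0$, we have $R(x)=o(x)$, so $r_2\to0$ for every light-tailed goal. Now let $G$ be any goal with $r_2\to0$. By Lemmas~\ref{lem:subexp} and~\ref{lem:smooth},
\begin{equation}
\label{eq:L1}
\E[(1+G^2)\,|w_m(G)-1|]\to0 .
\end{equation}
Below, $m$ is large and $C$ denotes constants independent of $m$ and $g$.

{\it Variances.} By \eqref{eq:L1}, $\Var_m(G)\to\sigma^2$ and $\alpha(m)\sim\F(m)$. Integrating the latter gives $\E[(M-m)_+^j]\sim\E[(\xi-m)_+^j]$ for $j=1,2$. By Lemma~\ref{lem:smooth},
\[
\Var_m(M)\sim\frac{1+c}{1-c}\,a(m)^2 .
\]

{\it Covariance.} Since $\E_m[M-m\mid G]=a(m-G)$, we have
\[
\Cov_m(G,M)=a'(m)\Cov_m\big(G,d_m(G)\big),\qquad\text{where }d_m(g)=\frac{a(m-g)-a(m)}{a'(m)} .
\]
By regular variation of $a'$, $d_m(g)\to-g$ for each $g$. We claim that
\begin{equation}
\label{eq:dom}
w_m(g)|d_m(g)|\le C|g|\big(1+w_m(g)\big)+\frac{(g-m)_+}{a'(m)\F(m)} .
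\end{equation}
For $|g|\le m/2$, regular variation gives $|d_m(g)|\le C|g|$. For $|g|>m/2$, we have $a(m)/a'(m)\le C|g|$, and there are two cases.
\begin{itemize}
\item If $g<-m/2$, both $w_m(g)a(m-g)=\pi(m-g)/\F(m)$ and $w_m(g)a(m)$ lie in $[0,a(m)]$.
\item If $g>m/2$, then $|a(m-g)-a(m)|\le a(m)+(g-m)_+$. Indeed, $a\le a(m)$ on $[0,m]$ for large $m$, and $a(x)\le a(0)-x$ for $x<0$. We then use $w_m\le1/\F(m)$ on the term $(g-m)_+$.
\end{itemize}
This proves \eqref{eq:dom}. Furthermore, since $r_2\to0$,
\[
\E[G(G-m)_+]\le\frac1m\int_m^\infty\E[G^2;G>t]\,dt=o\Big(\frac{\pi(m)}m\Big)=o\big(a'(m)\F(m)\big).
\]
Together with \eqref{eq:L1}, this shows that the right side of \eqref{eq:dom}, evaluated at $G$ and multiplied by $1+|G|$, converges in $L^1$. By the generalized dominated convergence theorem, $\E[G^jw_m(G)d_m(G)]\to-\E[G^{j+1}]$ for $j=0,1$. Therefore
\begin{equation}
\label{eq:covrate}
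\Cov_m(G,M)\sim-\sigma^2a'(m).
\end{equation}
The formula for $\rho_m$ now follows from $a'(m)/a(m)\sim\theta/m$.

{\it Gain.} For each $g$, we have $(w_m(g)-1)/q(m)\to g$. Moreover,
\[
|w_m(g)-1|\le\max\big(1,w_m(g)\big)\min\big(1,|\ln w_m(g)|\big)\le Cq(m)|g|\big(1+w_m(g)\big).
\]
The last step uses regular variation of $q$ if $|g|\le m/2$, and $\liminf mq(m)>0$ otherwise. By \eqref{eq:tilt}, \eqref{eq:L1} and the same convergence theorem, $\Gamma(m)\sim\sigma^2q(m)$. \qed

\subsection{Examples}

Whenever $\xi$ has a continuous density $f$ for large $x$, we have $a'=qa-1$ there, with $q=f/\F$.

{\it Power law.} Karamata's theorem gives $q(x)\sim(\beta-1)/x$ and $a(x)\sim x/(\beta-2)$. So $c=1/(\beta-2)$ and $\theta=1$.

{\it Weibull.} Here $q(x)=kx^{k-1}$, and integration by parts gives $q(x)a(x)=1+(1/k-1)x^{-k}+O(x^{-2k})$. So $c=0$ and $\theta=1-k$.

{\it Log-normal.} Put $z=(\ln x)/\eta$. Let $\Lambda(z)=\int_0^\infty e^{-zu-u^2/2}du$ be the normal Mills ratio. Then
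\begin{equation}
\label{eq:mills}
q(x)=\frac1{\eta x\Lambda(z)},\qquad a(x)=x\,\frac{\Lambda(z-\eta)-\Lambda(z)}{\Lambda(z)} .
\end{equation}
From $\Lambda(z)=z^{-1}-z^{-3}+O(z^{-5})$, we get $\Lambda(z-\eta)-\Lambda(z)=\eta z^{-2}+\eta^2z^{-3}+O(z^{-4})$. Hence $a(x)\sim\eta x/z$ and $a'(x)\sim\eta/z$. So $c=0$ and $\theta=1$.

\section{Power laws}
\label{app:power}

\begin{proof}[Proof of Theorem~\ref{th:power}]
Split $\{M>m\}$ into $B=\{M>m,\ G\le m/2\}$ and $B'=\{M>m,\ G>m/2\}$.

{\it On $B$.} For $j=0,1,2$, the function $\pi_j(x)=\E[(\xi-x)^j;\xi>x]$ is nonincreasing and regularly varying. So $\pi_j(m-g)/\pi_j(m)$ is bounded for $g\le m/2$ and large $m$, and tends to $1$ for fixed $g$. Dominated convergence gives $\E[(M-m)^j;B]\sim\pi_j(m)$. Thus
\[
\PP[B]\sim\F(m),\qquad \E[M\mid B]\sim\frac{\beta-1}{\beta-2}\,m,\qquad \Var(M\mid B)\sim\frac{(\beta-1)\,m^2}{(\beta-2)^2(\beta-3)} .
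\]
Given $B$, the law of $G$ is reweighted by $w_m(g)\mathbf 1_{g\le m/2}$. This weight is bounded and tends to $1$, so it satisfies \eqref{eq:L1}. The last term of \eqref{eq:dom} vanishes on its support. The proof of \eqref{eq:covrate} therefore applies to it, and
\[
\E[G\mid B]\to\mu,\qquad\Var(G\mid B)\to\sigma^2,\qquad\Cov(G,M\mid B)\to-\frac{\sigma^2}{\beta-2}.
\]

{\it On $B'$.} For $i=0,1,2$, let $H_i(t)=\E[G^i;G>t]$. By Karamata's theorem, $H_i(t)\sim\frac{\gamma-1}{\gamma-1-i}\,t^iH_0(t)$. Conditioning on $\xi$ and using dominated convergence, we get, for $i+j\le2$,
\[
\frac{\E[G^i\xi^j;B']}{H_i(m)}=\E\Big[\xi^j\,\frac{H_i(\max(m/2,m-\xi))}{H_i(m)}\Big]\to\E[\xi^j].
\]
So $\E[\xi^2\mid B']$ is bounded, $\E[G\mid B']\sim\frac{\gamma-1}{\gamma-2}m$ and $\E[G^2\mid B']\sim\frac{\gamma-1}{\gamma-3}m^2$. Moreover, $p=\PP_m[B']$ satisfies $p\sim H_0(m)/\F(m)\to0$ and $\frac{\gamma-1}{\gamma-3}\,pm^2\sim r_2(m)$.

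{\it Combining the two events.} The law of total covariance gives $\Var_m(M)\sim\Var(M\mid B)$, $\Var_m(G)\sim\sigma^2+r_2(m)$, and
\begin{align*}
\Cov_m(G,M)&=-\frac{\sigma^2}{\beta-2}+o(1)+pm^2\Big(\frac{\gamma-1}{\gamma-3}-\frac{\gamma-1}{\gamma-2}\cdot\frac{\beta-1}{\beta-2}+o(1)\Big)\\
&=-\frac1{\beta-2}\Big(\sigma^2+\frac{\gamma-\beta-1}{\gamma-2}\,r_2(m)\Big)+o\big(1+r_2(m)\big).
\end{align*}
This is the stated formula. The claims on the sign follow, using that $r_2\to\infty$ when $\gamma<\beta+1$.
\end{proof}

\section{Uniform goal, log-normal discrepancy}
\label{app:lognormal}

\begin{proof}[Proof of Theorem~\ref{th:lognormal}]
The density $f$ and the hazard rate $q=f/\F$ are continuous on $\mathbb R$, and vanish on $(-\infty,0]$. By H\"older's inequality, $\Lambda$ is strictly log-convex. So by \eqref{eq:mills}, $\ln q(x)$ is a strictly concave function of $\ln x$. We recover the classical unimodality of $q$: for $y>0$, the set $\{q\ge y\}$ is an interval, and $\{q=y\}$ has at most two points.

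(a) We show that every critical point $m>0$ of $\Gamma$ is a strict local maximum. Put $\bar g=\E_m[G]\in(0,1)$ and $\bar q=\E_m[q(m-G)]=-\alpha'(m)/\alpha(m)>0$. Let
\[
Z(t)=\int_0^1(g-\bar g)\F(t-g)\,dg=\alpha(t)\big(\Gamma(t)-\Gamma(m)\big).
\]
Differentiating and then integrating by parts, we find
\begin{equation}
\label{eq:Z}
Z'(t)=-\int_0^1(g-\bar g)f(t-g)\,dg=\alpha(t)-(1-\bar g)\F(t-1)-\bar g\,\F(t).
\end{equation}
We have $Z(m)=Z'(m)=0$. By the first expression in \eqref{eq:Z}, this gives $\Cov_m(G,q(m-G))=0$.

Consider the nonempty closed interval $I=\{g\in[0,1]:q(m-g)\ge\bar q\}$. Suppose that $I=[0,g_0]$ or $I=[g_0,1]$. Then $(g-g_0)(q(m-g)-\bar q)$ has constant sign on $[0,1]$ and finitely many zeros. But its expectation under $\PP_m$ is the covariance above, a contradiction. So $I$ contains neither endpoint, that is, $q(m-1)<\bar q$ and $q(m)<\bar q$.

Now differentiate the second expression in \eqref{eq:Z}, and use $\alpha'(m)=-\bar q\,\alpha(m)$ and $Z'(m)=0$. This yields
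\[
\alpha(m)\Gamma''(m)=Z''(m)=(1-\bar g)\F(m-1)\big(q(m-1)-\bar q\big)+\bar g\,\F(m)\big(q(m)-\bar q\big)<0 .
\]
Two strict local maxima would enclose a local minimum, so $\Gamma$ has at most one critical point in $(0,\infty)$. Also $\Gamma(0)=0$, and $\Gamma(m)>0$ for $m>0$, because $w_m$ is then continuous, nondecreasing and not constant on $[0,1]$. Finally $\Gamma\to0$ by Theorem~\ref{th:rate}. So there is exactly one critical point $m_2$, and (a) follows.

(b) By \eqref{eq:psi} and \eqref{eq:cov}, $\rho_m$ has the sign of
\[
S(m)=\int_m^\infty\big(\Gamma(t)-\Gamma(m)\big)\alpha(t)\,dt .
\]
By (a), $S>0$ on $(-\infty,0]$ and $S<0$ on $[m_2,\infty)$. On $(0,m_2)$, we have $S'=-\Gamma'\Pi<0$. So $S$ has a unique zero $m_1$, and it lies in $(0,m_2)$.
\end{proof}

\section{Uniform goal, worst-case discrepancy}
\label{app:extremal}

Put $s^2=\Var(\xi)=\varepsilon^2/12$, $U=1-G$, $L=(\xi+1-m)_+$ and $\ell=\min(L,1)$. The selection event is $\{U<L\}$, and on it $M-m=L-U$. Thus $\alpha:=\alpha(m)=\E[\ell]$, which we assume positive. Under $\PP_m$ and given $\xi$, the variable $U$ is uniform on $[0,\ell]$. Hence
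\begin{equation}
\label{eq:unif}
\Var_m(G)=\frac{\E_m[\ell^2]}{12}+\frac{\Var_m(\ell)}4,\qquad
\Cov_m(G,M)=\frac{\E_m[\ell^2]}{12}-\frac{\Cov_m(\ell,M)}2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:extremal}(a)]
By \eqref{eq:unif}, $\Var_m(G)>\Var_m(\ell)/3$ and $\Cov_m(G,M)\ge-\frac12\sqrt{\Var_m(\ell)\Var_m(M)}$. So $\rho_m>-\sqrt3/2$.

Conversely, take $m=1$. Let $\xi=n$ with probability $p$, and $\xi=1/n$ otherwise, where $p\sim s^2/n^2$ is chosen so that $\Var(\xi)=s^2$. Under $\PP_m$, the indicator $X$ of $\{\xi=n\}$ has mean $p'\sim s^2/n$. Under the same law, we can write $U=XU'+O(1/n)$ and $M=nX+O(1)$, with $U'$ uniform on $[0,1]$ and independent of $X$. The standard deviations of $XU'$ and $nX$ are of orders $n^{-1/2}$ and $n^{1/2}$, so the error terms are negligible. Therefore, as $n\to\infty$,
\[
\rho_m=-\frac{p'(1-p')/2}{\sqrt{(p'/3-p'^2/4)\,p'(1-p')}}+o(1)\to-\frac{\sqrt3}2 . \qedhere
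\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:extremal}(b)]
Suppose $\rho_m<0$. Then $\Var_m(G)<-\Cov_m(G,\xi)$, so the Cauchy--Schwarz inequality gives $\Var_m(G)<\Var_m(\xi)\le s^2/\alpha$. By \eqref{eq:unif} and Jensen's inequality, $\Var_m(G)\ge\E[\ell^3]/(12\alpha)\ge\alpha^2/12$. Hence $\alpha^3<\varepsilon^2$, which is the first claim.

{\it Asymptotic upper bound.} Let $\psi(x)$ equal $0$ for $x\le0$, $x^3/6$ on $[0,1]$, and $x/2-1/3$ for $x\ge1$. Integrating over $U$ in $\Cov_m(G,M)=\E_m[U]\,\E_m[L-U]-\E_m[U(L-U)]$ gives
\begin{equation}
\label{eq:exact}
\alpha^2\Cov_m(G,M)=\tfrac12\,\E[\ell^2]\;\E[\ell L-\ell^2/2]-\alpha\,\E[\psi(L)] .
\end{equation}
The first term is at least $\E[\ell^2]^2/4\ge\alpha^4/4$. So $\rho_m<0$ implies $\alpha^3/4<\E[\psi(L)]$.

Let $\nu=\E[L]$, and note that $\Var(L)\le s^2$. All estimates below are uniform over pairs $(\xi,m)$ with $\rho_m<0$, as $\varepsilon\to0$. Since $\min(\nu,1)\le\alpha+s$, we have $\nu\to0$. Once $\nu\le1/2$, we have $(L-1)_+\le(L-\nu)^2$, and hence $\nu\le\alpha+s^2$.

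The derivative $\psi'$ is Lipschitz, with $\psi''(x)=x\mathbf 1_{0<x<1}$ almost everywhere. Thus $\psi''(\nu+y)\le\nu+\psi''(y)$ for almost all $y$. Also $\psi(y)\le3y^2/16$: this is clear for $y\le1$, and for $y\ge1$ the difference is $\frac3{16}(y-\frac43)^2$. By Taylor's formula,
\[
\psi(\nu+y)\le\psi(\nu)+\psi'(\nu)y+\Big(\frac\nu2+\frac3{16}\Big)y^2 .
\]
Taking $y=L-\nu$ and expectations, we obtain
\[
\frac{\alpha^3}4<\frac{(\alpha+s^2)^3}6+\Big(\frac\nu2+\frac3{16}\Big)s^2=\frac{\alpha^3}6+\Big(\frac3{16}+o(1)\Big)s^2 .
\]
That is, $\alpha^3\le(3/16+o(1))\,\varepsilon^2$.

{\it Asymptotic lower bound.} Fix $0<k<3/16$, and take $m=1$ and $u=(k\varepsilon^2)^{1/3}$. Let $\xi=4/3$ with probability $p$, and $\xi=u$ otherwise, where $p\sim9s^2/16=3\varepsilon^2/64$ is chosen so that $\Var(\xi)=s^2$. Since $p=O(u^3)$, we have $\alpha\sim u$, and \eqref{eq:exact} becomes
\[
\alpha^2\Cov_m(G,M)=\frac{u^4}4-u\Big(\frac{u^3}6+\frac p3\Big)+o(u^4)=\frac{u\,\varepsilon^2}{12}\Big(k-\frac3{16}+o(1)\Big).
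\]
This is negative for small $\varepsilon$, so $\alpha^*(\varepsilon)\ge(1-o(1))(k\varepsilon^2)^{1/3}$. Letting $k\to3/16$ completes the proof.
\end{proof}

\end{document}
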